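# Asymptotically Optimal Strategies in an Intruder Classification Game with Many Servers and Few Bits per Server

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a game in which a defender classifies an intruder as a spy or a spammer while receiving only $b$ bits from each of $n$ file servers. She may use any randomized, interactive protocol. The spammer's hit counts are i.i.d. across servers, with a known law of full support on a finite range. The spy chooses his counts freely, and detection costs him at least his largest possible gain.

We determine the equilibrium payoffs to first order as $n\to\infty$ when spies are rare, meaning that the prior-weighted false alarm cost exceeds the detection cost by a growing factor. If this factor is subexponential, the spy's advantage over the spammer has an explicit formula with a phase transition. Below the transition, one bit per server is as good, to first order, as the complete logs. Above it, limited communication has a price, which we compute. Independent random thresholds at the servers are asymptotically optimal among all protocols, and a truncated version of a distorted spammer is asymptotically optimal for the spy.

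We also give the limiting value when the factor is exponential. Finally, we show that the free phase disappears if the spy attacks the servers in turn and overhears the earlier questions and answers.

## 1 Introduction

A large network is watched by many local monitors, and its administrator often sees their alarms rather than their logs. An intruder can exploit this by spreading his activity so that no single report looks unusual. The administrator needs to know what each monitor should report, and how much she loses by not collecting everything.

Dritsoula, Loiseau, and Musacchio [1] solve this classification game for one fully observed file server. Their defender randomizes uniformly over a range of thresholds, and their spy imitates the upper tail of a non-strategic spammer. They later justify thresholds on the attacker's reward for general feature vectors [2], and Roussillon and Loiseau [3] allow several attacker types. In these games the classifier reads the whole feature vector. The same holds in the adversarial hypothesis testing games of [4, 5]. In our game, the total on which the defender would like to put a threshold is not observed anywhere.

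Limited communication is the subject of decentralized detection. Tsitsiklis [6, 7] establishes the optimality of likelihood-ratio quantizers, Tay [8] studies feedback, and Pensia, Jog, and Loh [9] bound the sample cost of quantization. These analyses use observations that are independent under both hypotheses, whereas our spy chooses an arbitrary joint distribution. Work on Byzantine sensors [10, 11] lets an adversary corrupt reports. Our monitors are honest, and the adversary controls the traffic.

Besides [1], the closest works known to us are the robust decentralized tests of Veeravalli, Başar, and Poor [12] and the randomized maximin quantizers of Wang and Mei [13]. Both protect against a prescribed family of distributions. Neither has an attacker who weighs his gain against a small chance of a large punishment. That tradeoff produces our phase transition.

Our main result is the following. Let $\mu$ and $\sigma^2$ be the mean and variance of the spammer's count on one server, and let $\sigma_k^2$ be the least variance of an unbiased estimator of that count with $k=2^b$ levels. For one bit,
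$$\sigma_2=\sum_t\sqrt{\phi(t)(1-\phi(t))},$$
where $\phi$ is the spammer's tail function. Let $c_d$ be the detection cost and $\lambda$ the prior-weighted false alarm cost, both measured in hits. Put
$$\tau^2=\sigma_k^2-\sigma^2,\qquad \ell=\log(\lambda/c_d),\qquad r=\log(c_d/\sqrt n).$$
Suppose that the spammer is i.i.d. with full support on a fixed finite range, that $c_d$ is at least the spy's largest gain, and that $\ell\to\infty$ with $\ell=o(n)$. Then in every Nash equilibrium (NE) the spy's net gain is
$$
n\mu+(1+o(1))\sqrt{2n}\cdot
\begin{cases}
\sigma\sqrt\ell, & \tau^2\ell\le\sigma^2r,\\
\sigma_k\sqrt{\ell+r}-\tau\sqrt r, & \tau^2\ell>\sigma^2r.
\end{cases}
$$
The first line is also his gain against a defender who sees everything. Theorem 1 proves this with explicit strategies, and Theorem 2 treats $\ell$ proportional to $n$. Theorem 3 shows that an overhearing spy obtains $\sigma_k/\sigma$ times his full-information advantage, also for fixed $\ell>0$.

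Section 2 defines the game and Section 3 analyzes it. Section 4 evaluates the formulas for a spammer used in [1], and Section 5 concludes.

## 2 Game Model

A network has $n$ file servers, each observed for $N$ time slots. The intruder is a spy with probability $p$ and a spammer otherwise.

The spammer hits server $i$ a total of $Z_i$ times. The $Z_i$ are independent copies of a variable $Z$ whose law $P$ is positive on all of $\mathcal X=\{0,\dots,N\}$. We write $\phi(t)=\Pr\{Z\ge t\}$. The spy chooses any $\boldsymbol x\in\mathcal X^n$, without knowing the defender's choice.

The defender chooses a *protocol*. This is a decision tree in which each internal node asks one server a yes/no question about its own count, and each leaf is labelled spy or spammer. On any path, each server is asked at most $b$ questions. Questions may depend on all earlier answers, and servers may be revisited.

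We put $k=2^b$ and assume $2\le k\le N$, so that a server cannot always report its exact count. In a *threshold protocol*, each server reports which of at most $k$ intervals contains its count. The intervals are fixed in advance.

**Notational conventions.** We write $|\boldsymbol x|=\sum_ix_i$. Logarithms are natural, $\mathrm{KL}$ is relative entropy, and $H$ is entropy. A *partition* of $\mathcal X$ has at most $k$ cells, and $\mathcal I$ is the set of partitions into intervals. For $h:\mathcal X\to\mathbb R$, the function $h_\Pi$ is the $P$-average of $h$ on each cell of $\Pi$. Norms are taken in $L^s(P)$, and
$$\|h\|_{s,k}=\max_\Pi\|h_\Pi\|_s ,$$
with the maximum over all partitions. Finally, $\Psi(q)$ is the standard normal density at its upper $q$-quantile. It satisfies $\Psi\Psi''=-1$, and $\Psi(q)/q\sim\sqrt{2\log(1/q)}$ as $q\to0$.

### 2.1 Spy's cost function

We use the payoffs of [1], with the benefit of one hit as the unit. A mixed strategy of the defender determines a detection probability $\pi(\boldsymbol x)$. The spy's cost is
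$$J_A=c_d\,\pi(\boldsymbol x)-|\boldsymbol x|,$$
and we call $-J_A$ his *net gain*. Throughout, $c_d\ge nN$.

### 2.2 Defender's reward function

A false alarm costs $c_{fa}$. After division by $p$, the defender's payoff is
$$U_D=J_A-\lambda\,\mathbb E\pi(\boldsymbol Z),\qquad \lambda=\frac{1-p}{p}\,c_{fa}.$$

### 2.3 Players' interactions

As in [1], the false alarm term does not depend on the spy's strategy $\alpha$. The NE are therefore the saddle points of
$$\mathrm{Loss}(\alpha,\pi)=\mathbb E_\alpha\big[|\boldsymbol x|-c_d\pi(\boldsymbol x)\big]+\lambda\,\mathbb E\pi(\boldsymbol Z).$$
The game is finite, so it has a value $V$. In the terminology of [1], $-V$ is the maximal defendability. We write $V_\infty$ for the value when the defender sees all counts.

In all limits, $P$, $N$ and $b$ are fixed, while $c_d$ and $\lambda>c_d$ depend on $n$.

**Table 1. Main notation**

| Symbol | Meaning | Symbol | Meaning |
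|---|---|---|---|
| $\mu,\sigma^2$ | mean and variance of $Z$ | $\ell$ | $\log(\lambda/c_d)$ |
| $k$ | number of possible reports | $r$ | $\log(c_d/\sqrt n)$ |
| $\sigma_k^2$ | least estimator variance | $\tau^2$ | $\sigma_k^2-\sigma^2$ |

## 3 Game-Theoretic Analysis

We use two standard estimates. Let $Y$ be a sum of $n$ independent, centered, uniformly bounded variables, with total variance $v\ge cn$ for a constant $c>0$. If $w/\sqrt n\to\infty$ and $w=o(n)$, then, uniformly over such sums,
$$\Pr\{Y\ge w\}=e^{-(1+o(1))w^2/2v},\tag{1}$$
$$\mathbb E(Y-w)^+\le \sqrt n\,e^{-(1+o(1))w^2/2v}.\tag{2}$$
The first follows from Kolmogorov's exponential bounds [14, Theorem 5.2.2]. The second follows from $z^+\le e^{\theta z}/\theta$ with $\theta=w/v$.

### 3.1 Best response analysis

The benchmark is the equilibrium of [1, 2], applied to the total count.

**Lemma 1.** *Let $q=e^{-\ell}$. If $\ell$ is fixed, or if $\ell\to\infty$ with $\ell=o(n)$, then*
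$$V_\infty=n\mu+(1+o(1))\,\sigma\sqrt n\,\Psi(q)/q .$$

*Proof.* For $t\ge0$, the rule $\pi=(|\boldsymbol x|-t)^+/c_d$ holds the loss to $t+\mathbb E(|\boldsymbol Z|-t)^+/q$.

Now let the spy play the top $q$ fraction of the law of $\boldsymbol Z$, ordered by total count and renormalized. Then $\alpha\le P^n/q$, so $c_d\mathbb E_\alpha\pi\le\lambda\mathbb E\pi(\boldsymbol Z)$ for every $\pi$. The loss is thus at least $\mathbb E_\alpha|\boldsymbol x|$, which equals the preceding bound when $t$ is the upper $q$-quantile of $|\boldsymbol Z|$. The asymptotics follow from the central limit theorem for fixed $\ell$, and from (1) and (2) otherwise. ∎

The next lemma bounds the detection power of every protocol at once. It combines the rectangle property of protocols [15] with the Hölder argument used for strong converses in hypothesis testing (see [16]).

**Lemma 2.** *For every $h\ge0$, every $s>1$, and every mixed strategy of the defender,*
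$$\mathbb E\Big[\pi(\boldsymbol Z)\prod_ih(Z_i)\Big]\le\|h\|_{s,k}^{\,n}\,\big(\mathbb E\pi(\boldsymbol Z)\big)^{1-1/s}.$$

*Proof.* By concavity of $z^{1-1/s}$, it suffices to treat one protocol. For $A\subseteq\mathcal X$ put
$$w(A)=P(A)\,\mathbb E[h(Z)\mid Z\in A]^s,\qquad w(\emptyset)=0.$$
Let $M_j(A)$ be the largest sum of $w$ over a division of $A$ into at most $2^j$ sets. Then $M_j(A)\ge w(A)$, and
$$M_j(A)\ge M_{j-1}(A')+M_{j-1}(A\setminus A')\qquad(j\ge1,\ A'\subseteq A).$$

The inputs that reach a node form a box $A_1\times\dots\times A_n$. Give the node the weight $\prod_iw(A_i)$, and suppose that server $i$ has $j_i$ questions left there. By induction from the leaves, the two inequalities show that the leaves below this node have total weight at most $\prod_iM_{j_i}(A_i)$. At the root this bound is $\|h\|_{s,k}^{sn}$.

For a leaf with box $B$, let $\eta_B$ be the average of $\prod_ih(Z_i)$ over $B$. The weight of the leaf is $P^n(B)\eta_B^s$. Hölder's inequality, applied to $\sum_BP^n(B)\eta_B$ over the leaves labelled spy, gives the claim. ∎

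Let $h^\uparrow$ be the projection of $h$ in $L^2(P)$ onto the nondecreasing functions. We use two of its properties [17, Chapter 1]. On each of its level sets, $h^\uparrow$ equals the average of $h$. Also, $\mathbb E[h^\uparrow g]\ge\mathbb E[hg]$ for every nondecreasing $g$. The next proof adapts the classical argument for likelihood-ratio quantizers [7].

**Lemma 3.** *For $s>1$, we have $\|h^\uparrow\|_{s,k}\le\max_{\Pi\in\mathcal I}\|h_\Pi\|_s$.*

*Proof.* Take any partition $\Pi$, with cells $A_j$. Let $l_j$ be the tangent to $|z|^s$ at the average of $h^\uparrow$ on $A_j$. Then
$$\|(h^\uparrow)_\Pi\|_s^s=\sum_j\mathbb E[l_j(h^\uparrow);A_j]\le\mathbb E\max_jl_j(h^\uparrow).$$
The function $\max_jl_j$ has at most $k$ linear pieces. Their preimages under $h^\uparrow$ form a partition $\Pi'\in\mathcal I$, whose cells are unions of level sets of $h^\uparrow$. Hence $(h^\uparrow)_{\Pi'}=h_{\Pi'}$. Since $l_j(z)\le|z|^s$, the right side is at most $\|h_{\Pi'}\|_s^s$. ∎

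**Definition (Estimator).** A *$k$-level estimator* is a random function $f:\mathcal X\to\mathbb R$ with finitely many outcomes, each taking at most $k$ values, such that $\mathbb Ef(x)=x-\mu$ for every $x$. It is a *threshold estimator* if each outcome is constant on the cells of some $\Pi\in\mathcal I$. We let $\sigma_k^2$ be the infimum of $\mathbb Ef(Z)^2$ over $k$-level estimators, with $f$ independent of $Z$.

**Lemma 4.** *The infimum is attained by a threshold estimator $f^*$, and $\sigma_k>\sigma$. Moreover, there is a function $h^*$ with*
$$\mathbb Eh^*(Z)=0,\qquad \|h^*\|_{2,k}\le1,\qquad \mathbb E[Zh^*(Z)]=\sigma_k .$$

*Proof.* The quantity $\max_{\Pi\in\mathcal I}\|h_\Pi\|_2$ is a norm, because the averages on half-lines determine $h$. Let $m>0$ be the maximum of $\mathbb E[(Z-\mu)h(Z)]$ over its unit ball. Replace a maximizer by its monotone projection and subtract its mean. By Lemma 3, this gives $h^*$ with the stated properties, with $m$ in place of $\sigma_k$.

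Let $f$ be any estimator, and let $\Pi$ be the random partition into its level sets. Then
$$m=\mathbb E[f(Z)h^*(Z)]=\mathbb E[f(Z)h^*_\Pi(Z)]\le(\mathbb Ef(Z)^2)^{1/2}.$$

For the converse, let $\mathcal A$ be the set of functions of $L^2$ norm at most one that are constant on the cells of some $\Pi\in\mathcal I$. It is compact and symmetric, and the unit ball above is its polar. By the bipolar theorem, $(x-\mu)/m$ is a convex combination of elements of $\mathcal A$. This gives a threshold estimator with $\mathbb Ef(Z)^2\le m^2$. Thus $m=\sigma_k$.

Finally, put $v(x)=\operatorname{Var}f^*(x)$. Then
$$\mathbb Ev(Z)=\sigma_k^2-\sigma^2=\tau^2.\tag{3}$$
If $\tau=0$, then $f^*(x)=x-\mu$ almost surely, which needs $N+1>k$ values. ∎

An optimal estimator can be found, to any accuracy, by a convex program of size $O(kN^2)$. Form a graph with an edge $e$ from $(j-1,t)$ to $(j,t')$ for $1\le j\le k$ and $0\le t\le t'\le N+1$. This edge represents the interval $I_e=[t,t')$. Over unit flows $y$ from $(0,0)$ to $(k,N+1)$ and real numbers $z_e$, solve
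$$\text{minimize}\ \sum_eP(I_e)\frac{z_e^2}{y_e}\qquad\text{subject to}\quad\sum_{e:\,x\in I_e}z_e=x-\mu\quad(x\in\mathcal X).$$
A random path with edge probabilities $y_e$, given the value $z_e/y_e$ on $I_e$, is a threshold estimator with this variance. By Jensen's inequality, no threshold estimator does better.

For one bit the solution is explicit. The same square-root weights are known as an optimal allocation of yes/no survey questions for estimating a mean [18].

**Lemma 5.** *Let $s_t=\sqrt{\phi(t)(1-\phi(t))}$.*

*(a) We have $\sigma_2=\sum_{t=1}^Ns_t$. An optimal estimator draws the threshold $t$ with probability $s_t/\sigma_2$ and returns $\sigma_2(\mathbb 1_{x\ge t}-\phi(t))/s_t$.*

*(b) We have $\sigma_2\le2\sigma\sqrt{1+\log N}$. If $k\ge5+4\log N$, then $\tau\le6\sigma\log N/(k-5)$.*

*Proof.* (a) The stated estimator, with $\sum_ts_t$ in place of $\sigma_2$, is unbiased and has variance $(\sum_ts_t)^2$. The function $h(t)=(s_t-s_{t+1})/P(t)$ has mean zero and satisfies $\mathbb E[h(Z);Z\ge t]=s_t$. Hence $\|h_\Pi\|_2=1$ for every partition into two intervals, and $\mathbb E[Zh(Z)]=\sum_ts_t$. The proof of Lemma 4 gives $\sigma_2\ge\sum_ts_t$.

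(b) Let $m$ be an integer nearest to $\mu$. Then $|m-\mu|\le\sigma$, so $\mathbb E(Z-m)^2\le2\sigma^2$. By Cauchy–Schwarz with weights $j$,
$$\sigma_2\le\sum_{j=1}^N\Big(\sqrt{\Pr\{Z\ge m+j\}}+\sqrt{\Pr\{Z\le m-j\}}\Big)\le\sqrt{2(1+\log N)\,\mathbb E(Z-m)^2}.$$

For the second bound, put $\eta=4\log N/(k-5)\le1$, $d_0=0$ and $d_{j+1}=\lfloor(1+\eta)d_j\rfloor+1$. Since $d_j\ge(1+\eta)^{j-1}$ for $j\ge1$, at most $k$ consecutive points of the form $m\pm d_j$ span $[0,N]$. Round $x$ without bias to one of its two neighbouring points, and subtract $\mu$. The variance at $x$ is at most $\eta^2(x-m)^2$, so $\tau^2\le2\eta^2\sigma^2$. ∎

### 3.2 Form of the players' strategies

In this subsection $\ell\to\infty$ and $\ell=o(n)$. Define
$$G=\min_{0\le u\le r}\big[\sigma_k\sqrt{\ell+u}-\tau\sqrt u\big],\qquad \Delta=\sqrt{2n}\,G.\tag{4}$$
Differentiation shows that the minimum is attained at
$$u=\min\{r,\ \ell\tau^2/\sigma^2\},$$
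and $u$ denotes this value from now on. We have $\sigma\sqrt\ell\le G\le\sigma_k\sqrt\ell$ and $u=O(\ell)$. Also $u\to\infty$, because $r\ge\frac12\log n$. Fix $\varepsilon\in(0,1/2)$.

#### 3.2.1 Defender's strategy

Put $\kappa=\mu/(2N)$ and $t=(1+\varepsilon)\sigma_k\sqrt{2n(\ell+u)}$. The defender mixes two tests, and both use only threshold protocols.

- **Main test, with probability $1-\kappa$.** She gives the servers independent copies $f_i$ of $f^*$ and computes $S=\sum_if_i(x_i)$. She declares a spy if $S$ exceeds a threshold drawn uniformly from $[t,\ t+c_de^{-u}]$.
- **Auxiliary test, with probability $\kappa nN/c_d$.** She draws independent uniform thresholds $T_i\in\{1,\dots,N\}$. With $v$ as in (3), she declares a spy if
$$\sum_i\Big[v(0)+N\big(v(T_i)-v(T_i-1)\big)\mathbb 1_{x_i\ge T_i}\Big]<(1-\varepsilon/2)\tau^2n .$$

With the remaining probability she declares a spammer.

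The main test turns the quantization noise against the spy. Even when $\mathbb ES$ is well below $t$, the noise occasionally carries $S$ over the threshold, and he then pays $c_d$. The auxiliary test stops him from choosing counts at which this noise is small.

**Lemma 6.** *For large $n$, this strategy holds the loss to $n\mu+(1+O(\varepsilon))\Delta$.*

*Proof.* Given $S$, the spy's expected penalty in the main test is $\min\{c_d,\,e^u(S-t)^+\}$. Under the spammer, $S$ is centered with variance $n\sigma_k^2$. By (2), the false alarm cost of the main test is at most
$$e^{\ell+u}\,\mathbb E(S-t)^+=o(\sqrt n).$$

Given $\boldsymbol x$, the auxiliary statistic has mean $v(\boldsymbol x):=\sum_iv(x_i)$. Under the spammer its mean is $\tau^2n$. By Hoeffding's inequality, its false alarm cost is at most $nNe^{\ell}e^{-cn}=o(1)$ for some $c>0$.

Now fix $\boldsymbol x$ and put $y=|\boldsymbol x|-n\mu$. Then $S$ has mean $y$ and variance $v(\boldsymbol x)$. Let
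$$y_0=t-(1-\varepsilon)\tau\sqrt{2nu}=(1+O(\varepsilon))\Delta>0 .$$
It suffices to show that the expected penalty is at least $y-y_0$ whenever $y>y_0$. Choose a constant $C\ge1$ with $4\max_xv(x)\le\kappa C^2$.

*Case 1: $y>t+C\sqrt n$.* By Chebyshev's inequality, $S-t\ge(y-t)/2$ with probability at least $1-\kappa$. The penalty is therefore at least
$$(1-\kappa)^2\min\{c_d,\ e^u(y-t)/2\}.$$
If the minimum is $c_d$, this is at least $(1-2\kappa)nN=n(N-\mu)\ge y$. Otherwise, since $u\to\infty$ and $y-t\ge\sqrt n$, it exceeds $(y-t)+\tau\sqrt{2nu}\ge y-y_0$.

In the remaining cases $y_0<y\le t+C\sqrt n$, so $y-y_0=O(\sqrt{nu})=o(n)$.

*Case 2: $v(\boldsymbol x)<(1-\varepsilon)\tau^2n$.* When the auxiliary test is run, it detects the spy with probability $1-o(1)$. The penalty is at least $\kappa nN/2$.

*Case 3: $v(\boldsymbol x)\ge(1-\varepsilon)\tau^2n$.* By (1),
$$\Pr\{S\ge t+\sqrt n\}\ge\Pr\{S-y\ge(1-\varepsilon)\tau\sqrt{2nu}+\sqrt n\}\ge e^{-(1-\varepsilon+o(1))u}.$$
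Since $u\le r$, we have $e^u\sqrt n\le c_d$. The penalty is thus at least $(1-\kappa)\sqrt n\,e^{(\varepsilon-o(1))u}$, which is of larger order than $\sqrt{nu}$.

All these estimates are uniform in $\boldsymbol x$. ∎

#### 3.2.2 Attacker's strategy

Put
$$A=\sqrt{\ell+u}-\frac{\sigma_k}{\tau}\sqrt u,\qquad B=\frac\sigma\tau\sqrt u .$$
Then $A\ge0$, $B\le\sqrt\ell$, and $G=\sigma_kA+\sigma B$. Moreover, $A>0$ only if $u=r$.

If $A\le\varepsilon\sqrt\ell$, the spy plays the truncated spammer of Lemma 1. Otherwise he first distorts the law on each server to
$$\tilde Q=(1+\delta h^*)P,\qquad\delta=(1-\varepsilon)A\sqrt{2/n}.$$
This is a probability distribution for large $n$, since $\delta\to0$. He then plays $\tilde Q^n$ conditioned on
$$|\boldsymbol x|\ge n\mu+(1-\varepsilon)\Delta.\tag{5}$$

**Lemma 7.** *For large $n$, this strategy forces a loss of at least $n\mu+(1-O(\varepsilon))\Delta$ against every mixed strategy of the defender.*

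*Proof.* If $A\le\varepsilon\sqrt\ell$, then $G\le(\sigma+\varepsilon\sigma_k)\sqrt\ell$, and Lemma 1 gives the claim.

Suppose that $A>\varepsilon\sqrt\ell$, so that $u=r$. Put $a=\ell+r$ and $s=\sqrt a/A$. Then $1<s\le\sigma_k/(\varepsilon\sigma)$.

The law $\tilde Q$ has mean $\mu+\delta\sigma_k$ and variance $\sigma^2+o(1)$. Event (5) asks for an excess of $(1-\varepsilon)\sigma B\sqrt{2n}$ over the mean. By (1), it has probability at least $e^{-B^2}$ for large $n$.

Uniformly for $s$ in the stated range, Taylor's formula gives
$$(1+z)^s\le1+sz+(1+o(1))\,s(s-1)z^2/2\qquad(z\to0).$$
Each $h^*_\Pi$ is centered and has $L^2$ norm at most one. Hence, for large $n$,
$$\|1+\delta h^*\|_{s,k}^{\,n}\le e^{(s-1)A^2}.$$
Since $c_d=\sqrt n\,e^r$, Lemma 2 yields
$$c_d\,\mathbb E_\alpha\pi\le\sqrt n\;e^{\,r+B^2+(s-1)A^2}\big(\mathbb E\pi(\boldsymbol Z)\big)^{1-1/s}.$$

Now $r+B^2=(\sqrt a-A)^2$ and $(s-1)A^2=A(\sqrt a-A)$. The exponent therefore equals $a(1-1/s)$. With $z=e^a\,\mathbb E\pi(\boldsymbol Z)$ and $\lambda=\sqrt n\,e^a$, we obtain
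$$c_d\,\mathbb E_\alpha\pi-\lambda\,\mathbb E\pi(\boldsymbol Z)\le\sqrt n\,(z^{1-1/s}-z)\le\sqrt n=o(\Delta).$$
Together with (5), this proves the lemma. ∎

These lemmata give the main result.

**Theorem 1.** *In the game of Section 2, suppose that $\ell\to\infty$ and $\ell=o(n)$. Then $V=n\mu+(1+o(1))\Delta$, where*
$$
\Delta=\sqrt{2n}\cdot
\begin{cases}
\sigma\sqrt\ell, & \tau^2\ell\le\sigma^2r,\\
\sigma_k\sqrt{\ell+r}-\tau\sqrt r, & \tau^2\ell>\sigma^2r.
\end{cases}
$$
*Moreover:*

1. *In every NE, the spy's net gain is $n\mu+(1+o(1))\Delta$ and the false alarm cost is $o(\Delta)$.*
2. *For large $n$, the strategies above form an $O(\varepsilon\Delta)$-equilibrium. In particular, interaction gives the defender no first-order benefit over threshold protocols.*
3. *The ratio $(V-n\mu)/(V_\infty-n\mu)$ is at most $\sigma_k/\sigma+o(1)$. It tends to one if and only if $\limsup\ell/r\le\sigma^2/\tau^2$.*

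*Proof.* Lemmata 6 and 7 give the value and statement 2.

Let $\pi$ be an equilibrium strategy. Using it in the game with $\lambda/2$ in place of $\lambda$ shows that
$$V(\lambda/2)\le V(\lambda)-\tfrac12\lambda\,\mathbb E\pi(\boldsymbol Z).$$
By (4), halving $\lambda$ changes $\Delta$ by $o(\Delta)$. Hence $\lambda\mathbb E\pi(\boldsymbol Z)=o(\Delta)$, which gives statement 1.

By Lemma 1, the ratio in statement 3 is $(1+o(1))G/(\sigma\sqrt\ell)$. The quantity $G/(\sigma\sqrt\ell)$ is a continuous function of $\ell/r$. It equals one up to $\sigma^2/\tau^2$, and then increases strictly towards $\sigma_k/\sigma$. ∎

By Lemma 5(b), a budget of $\log_2\log N+\log_2(1/\varepsilon)+O(1)$ bits per server keeps the limiting ratio below $1+\varepsilon$, for every $P$ and throughout the range of Theorem 1.

### 3.3 Exponentially rare spies

We now let $\ell/n\to L\in(0,\infty)$ and $r/n\to R\in[0,\infty)$. Write $m(Q)$ for the mean of a law $Q$ on $\mathcal X$. Let $D(L,R)$ be the supremum of $m(Q)$ over all laws $Q,\tilde Q$ and all $s>1$ such that
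$$\mathrm{KL}(Q\|\tilde Q)+\log\|\tilde Q/P\|_{s,k}<L-\frac{L+R}{s}.\tag{6}$$
Taking $Q=\tilde Q=P$ and $s$ large shows that $D(L,R)\ge\mu$.

To describe the defender's options, put
$$K(Q)=\max_{\Pi\in\mathcal I}\mathrm{KL}(Q^\Pi\|P^\Pi),$$
where $Q^\Pi$ is the law of the cell. A *splitting* of $Q$ is a finite mixture $Q=\sum_j\beta_jQ_j$. Associate with it
$$I=H(Q)-\sum_j\beta_jH(Q_j),\qquad J=\sum_j\beta_jK(Q_j).$$
By Carathéodory's theorem, the pairs $(I,J)$ form a compact convex set, and $N+3$ parts suffice to attain any of them. Define
$$F_R(Q)=\max\{J-I:\ I\le R\}.$$
This is concave in $R$, and $F_0=K$.

**Lemma 8.** *If $F_R(Q)<L$, then $m(Q)\le D(L,R)$.*

*Proof.* By the minimax theorem, there is $w>1$ such that every splitting satisfies $J-wI<L-(w-1)R$. The concave envelope of the continuous function $K+wH$ is therefore less than $L-(w-1)R+wH(Q)$ at $Q$. Some linear majorant of $K+wH$ has the same property.

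Write the coefficients of this majorant as $c-w\log\tilde Q(x)$, where $\tilde Q$ is a positive probability vector. Then
$$K(Q')-w\,\mathrm{KL}(Q'\|\tilde Q)\le c\quad\text{for all }Q',\qquad c+w\,\mathrm{KL}(Q\|\tilde Q)<L-(w-1)R.$$
Let $h=\tilde Q/P$ and $s=w/(w-1)$. For each partition $\Pi$,
$$\max_{Q'}\big[\mathrm{KL}(Q'^{\,\Pi}\|P^\Pi)-w\,\mathrm{KL}(Q'\|\tilde Q)\big]=w\log\|h_\Pi\|_s.\tag{7}$$
Indeed, it is optimal to take $Q'$ proportional to $\tilde Q$ within each cell, and the Gibbs variational formula then optimizes the cell masses. It follows that (6) holds when its norm is restricted to interval partitions.

The law $h^\uparrow P$ stochastically dominates $\tilde Q$. It is therefore the image of $\tilde Q$ under a Markov kernel that never lowers a count. Apply this kernel to both $Q$ and $\tilde Q$. The mean of $Q$ does not decrease, and the relative entropy does not increase. By Lemma 3, the new pair satisfies (6). ∎

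**Theorem 2.** *In the game of Section 2, suppose that $\ell/n\to L\in(0,\infty)$ and $r/n\to R\in[0,\infty)$. Then $V/n\to D(L,R)$, and mixtures of threshold protocols attain this limit. For one bit and $R=0$,*
$$D(L,0)=\sum_{t=1}^N\psi_L(\phi(t)),\qquad\psi_L(z)=\max\big\{y\in[0,1]:\ \mathrm{KL}(\mathrm{Ber}(y)\|\mathrm{Ber}(z))\le L\big\}.$$

*Proof.* Write $D=D(L,R)$ and fix $\varepsilon>0$.

*Part I: the spy.* Take $Q,\tilde Q,s$ satisfying (6). The spy plays $\tilde Q^n$ conditioned on $|\boldsymbol x|\ge n(m(Q)-\varepsilon)$. By Sanov's theorem, this event has probability at least $e^{-n\mathrm{KL}(Q\|\tilde Q)-o(n)}$. For large $n$, Lemma 2 and (6) give
$$c_d\,\mathbb E_\alpha\pi\le\big(\lambda\,\mathbb E\pi(\boldsymbol Z)\big)^{1-1/s}\le1+\lambda\,\mathbb E\pi(\boldsymbol Z).$$
Hence $\liminf V/n\ge D$.

*Part II: a uniform margin.* Let $\mathcal Q=\{Q:m(Q)\ge D+\varepsilon\}$. If this set is empty, then $V\le n(D+\varepsilon)$ trivially, so assume that it is not.

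Suppose that $Q,\tilde Q,s$ satisfy (6) for the parameters $(1+\eta)(L,R)$, where $\eta$ is small. Then $M=\|\tilde Q/P\|_{s,k}$ lies in $[1,e^{2L}]$. Mix both laws with $P$, giving $P$ the weight $\zeta=\eta e^{2L}$. Relative entropy and the norm are convex, and
$$\log\big((1-\zeta)M+\zeta\big)\le\log M-\zeta(1-1/M)\le(1-\eta)\log M.$$
The left side of (6) is thus multiplied by at most $1-\eta$, so the mixed laws satisfy (6) for $(L,R)$. Consequently,
$$D\big((1+\eta)L,(1+\eta)R\big)\le D+\zeta N<D+\varepsilon$$
for small $\eta$. By Lemma 8,
$$F_{(1+\eta)R}(Q)\ge(1+\eta)L\qquad(Q\in\mathcal Q).\tag{8}$$

*Part III: the defender when $R=0$.* Now $K\ge(1+\eta)L$ on the compact convex set $\mathcal Q$. By the minimax theorem, there is a law $\beta$ on $\mathcal I$ such that
$$\sum_\Pi\beta_\Pi\,\mathrm{KL}(Q^\Pi\|P^\Pi)\ge(1+\eta)L\qquad(Q\in\mathcal Q).$$
Draw the servers' partitions independently from $\beta$, and record the pairs (partition, reported cell). Declare a spy if their empirical law has relative entropy at least $(1+\eta/2)L$ with respect to the law of one pair under the spammer.

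By the method of types, the false alarm cost tends to zero. If the empirical law of $\boldsymbol x$ lies in $\mathcal Q$, Chebyshev's inequality shows that $\pi(\boldsymbol x)\to1$ uniformly. The net gain of such an attack is at most $o(n)$.

*Part IV: the defender when $R>0$.* The function $K$ is continuous and vanishes only at $P$, so $K\ge c_0>0$ on $\mathcal Q$. For $0<\gamma<1$, concavity and (8) give
$$F_{\gamma R}(Q)\ge\gamma L+c_0\eta/(1+\eta)\qquad(Q\in\mathcal Q).$$
Fix $\gamma$ close to one and $0<\delta<(1-\gamma)R$ so that the right side is at least $L+2\delta$.

For each empirical law $Q\in\mathcal Q$ of $n$ counts, choose a splitting with at most $N+3$ parts such that $I\le\gamma R$ and $J-I\ge L+2\delta$. Let $\Pi_j$ attain $K(Q_j)$. Round the numbers $n\beta_jQ_j(x)$ to integers $n_{jx}$ with $\sum_jn_{jx}=nQ(x)$.

The test for $Q$ divides the servers uniformly at random into groups of sizes $\sum_xn_{jx}$, and group $j$ uses $\Pi_j$. It declares a spy if, in every group $j$, each cell $A$ is reported exactly $\sum_{x\in A}n_{jx}$ times.

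If $\boldsymbol x$ has empirical law $Q$, the groups realize the table $(n_{jx})$ with probability $e^{-nI+o(n)}$, and the spy is then detected. The false alarm probability is at most $e^{-nJ+o(n)}$. Both estimates follow from Stirling's formula and are uniform in $Q$.

Run this test with probability $e^{n(I+\delta)}/c_d$. There are polynomially many $Q$, so these probabilities sum to $o(1)$. With the remaining probability, declare a spammer. Every attack with empirical law in $\mathcal Q$ has expected penalty at least $e^{n\delta-o(n)}>nN$. The total false alarm cost is at most $e^{-n\delta+o(n)}$.

In both cases all other attacks have $|\boldsymbol x|<n(D+\varepsilon)$. Hence $\limsup V/n\le D+\varepsilon$.

*Part V: one bit.* For $R=0$, (6) and (7) imply $K(Q)<L$. With Lemma 8 and the convexity of $K$, this gives
$$D(L,0)=\max\{m(Q):K(Q)\le L\}.$$
For $k=2$ the constraint implies $Q\{x\ge t\}\le\psi_L(\phi(t))$ for each $t$. Since $\psi_L$ is nondecreasing, one law meets all these bounds with equality, and it is feasible. Summing over $t$ gives its mean. ∎

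The last law gives no mass to counts below $t$ whenever $\phi(t)\ge e^{-L}$. For large enough $L$, the truncation found in [1] therefore appears on each server separately.

### 3.4 A spy who overhears the reports

Lemma 6 relies on noise that the spy cannot observe. To measure what this is worth, consider a variant in which the servers are handled in the order $1,\dots,n$. At step $i$, the spy chooses $x_i$ and the defender simultaneously chooses a partition $\Pi_i$. The partition and the cell containing $x_i$ are then made public. The defender classifies after step $n$, and the payoffs are unchanged. Let $V'$ be the value of this game.

**Theorem 3.** *Keep the other assumptions of Section 2, and let $q=e^{-\ell}$. If $\ell>0$ is fixed, or if $\ell\to\infty$ with $\ell=o(n)$, then*
$$V'-n\mu=(1+o(1))\,\sigma_k\sqrt n\,\frac{\Psi(q)}q=(1+o(1))\,\frac{\sigma_k}\sigma\,(V_\infty-n\mu).$$

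*Proof.* The second equality is Lemma 1.

*Part I: the defender.* She uses independent copies of $f^*$ and declares a spy with probability $\min\{1,(S-t)^+/c_d\}$, where $|t|=o(n)$. Whatever the spy does, $M=S-(|\boldsymbol x|-n\mu)$ is the final value of a centered martingale with bounded increments. His penalty is at least
$$S-t-(S-t-c_d)^+\ge S-t-(M-n\mu-t)^+.$$
By Azuma's inequality, the last term has expectation $o(1)$. The loss is thus at most
$$n\mu+t+\mathbb E(S-t)^+/q+o(1),$$
with the expectation taken under the spammer. For fixed $\ell$, let $t$ be $\sigma_k\sqrt n$ times the upper normal $q$-quantile and apply the central limit theorem. For $\ell\to\infty$, take $t=(1+\varepsilon)\sigma_k\sqrt{2n\ell}$ and apply (2).

*Part II: the spy.* He draws $x_i$ from $(1+\delta_ih^*)P$, where the small number $\delta_i\ge0$ is determined by the past. After seeing $\Pi_i$, he draws a private sign $e_i$ and sets
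$$\xi_i=h^*_{\Pi_i}(x_i)+e_i\sqrt{1-\|h^*_{\Pi_i}\|_2^2}.$$
He gives each sign a probability proportional to the resulting value of $1+\delta_i\xi_i$.

Fix a pure strategy of the defender, and take as reference the spammer together with fair signs. Under the reference law, $\xi_i$ is bounded, with conditional mean zero and conditional variance one. The likelihood ratio of the reports and signs is
$$\Lambda_i=\prod_{j\le i}(1+\delta_j\xi_j).$$
If $\Lambda_n\le e^\ell$ always, the expected penalty is at most the false alarm cost. In that case
$$\mathrm{Loss}\ge n\mu+\sigma_k\,\mathbb E_{\rm spy}\sum_i\delta_i=n\mu+\sigma_k\,\mathbb E_{\rm ref}\sum_i\Lambda_{i-1}\delta_i.\tag{9}$$

Suppose first that $\ell\to\infty$. The spy uses $\delta_i=(1-\varepsilon)\sqrt{2\ell/n}$ until $\Lambda_i$ exceeds $e^\ell/2$, and uses zero afterwards. Under his law, $\log\Lambda_i$ has total drift at most $((1-\varepsilon)^2+o(1))\ell$ and a martingale part of variance $O(\ell)$. By Doob's inequality, he stops early with probability $o(1)$. Thus (9) gives the required bound as $\varepsilon\to0$.

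For fixed $\ell$, we borrow the normal potential of Mertens and Zamir [19]. Put $p_i=q\Lambda_i$ and take a small $\eta>0$. The spy uses
$$\delta_{i+1}=\frac{\Psi(p_i)}{p_i\sqrt{n-i}}$$
until the first time $T$ at which $p_T\notin(\eta,1-\eta)$ or $T\ge(1-\eta)n$. Afterwards he uses zero. The steps of $p_i$ are $O(n^{-1/2})$, so $p_i$ stays in $(0,1)$ for large $n$.

Let $W_i=\sqrt{n-i}\,\Psi(p_i)$. For $i<T$, Taylor's formula and $\Psi\Psi''=-1$ give
$$\mathbb E_{\rm ref}[W_i-W_{i+1}\mid\text{past}]=\frac{\Psi(p_i)}{\sqrt{n-i}}+O(1/n)=q\Lambda_i\delta_{i+1}+O(1/n).$$
Also $W_0=\sqrt n\,\Psi(q)$ and $W_T\le\sqrt n\max\{\Psi(\eta),\sqrt\eta\}$. Sum over $i<T$ and insert the result in (9). Letting $n\to\infty$ and then $\eta\to0$ completes the proof. ∎

## 4 Numerical Results

We evaluate the formulas for one bit and the binomial spammer with $N=7$ and per-slot hit probability $0.1$, which is used in [1]. Here $\sigma=0.794$, $\sigma_2=1.083$ and $\tau=0.737$.

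**Table 2. Distribution of each server's threshold in the main test**

| Threshold | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| Probability | 0.461 | 0.329 | 0.146 | 0.048 | 0.012 | 0.002 | 0.0003 |

Even the largest thresholds receive positive weight, as in [1]. The local weights are far from uniform, however. The uniform distribution of [1] reappears in the threshold that the administrator applies to the combined score.

Now let $c_d=nN$ and $\lambda/c_d=n^\gamma$ with $\gamma>0$. The transition occurs at $\gamma=\sigma^2/(2\tau^2)\approx0.58$.

**Table 3. Limiting ratio of the spy's advantage to his advantage under full information**

| $\gamma$ | at most 0.58 | 1 | 2 | 5 | $\to\infty$ |
|---|---|---|---|---|---|
| Hidden reports (Theorem 1) | 1 | 1.015 | 1.061 | 1.137 | 1.364 |
| Overheard reports (Theorem 3) | 1.364 | 1.364 | 1.364 | 1.364 | 1.364 |

These entries are limits as $n\to\infty$, not simulations of a finite network. For moderate $\gamma$, hiding the reports removes most or all of the cost of compressing them.

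## 5 Conclusion

We solved the spy–spammer game to first order for many servers with limited reports, assuming an i.i.d. spammer, a detection cost that covers the largest gain, and rare spies. Random local thresholds are asymptotically as good as any interactive protocol. Becker [20] observed that a severe punishment can make up for infrequent detection. In this game it can also make up for missing bandwidth, and Theorem 1 identifies when it does so completely. Theorem 3 shows that the effect is lost when the spy overhears the exchange.

Two cases remain open. With hidden reports and bounded $\lambda/c_d$, we have not determined the constant in the spy's advantage. We have also not treated a spammer whose counts are correlated across servers, for which the product argument of Lemma 2 does not apply.
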